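# A short proof of the characterization of consensus on general functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a simpler proof of Cortés's necessary and sufficient conditions for a network to agree on a continuous function of its initial state. The hypotheses are the original ones: bounded trajectories, a strongly invariant domain, and two conditions on how the domain meets the diagonal. Apart from a time-shift observation, both implications come from a single identity, and no auxiliary lemma is needed. As a complement, we give elementary proofs for the associated smooth algorithms on weakly connected, weight-balanced digraphs. The general design result requires that trajectories do not accumulate on the boundary of the domain, and an example shows that this restriction cannot be dropped.

*Key words:* Network consensus; invariant functions; distributed algorithms; weighted power means.

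## 1 Introduction

Agents that are to compute a function χ of their initial states must come to agree, and must agree on the right value. The main theorem of Cortés [3, Theorem 8] separates these two tasks. Under the hypotheses recalled in Section 4, an algorithm succeeds exactly when its trajectories approach the diagonal, χ is conserved, and χ is the identity on the diagonal. Our purpose is to prove this theorem as directly as possible.

*Literature review.* The idea of identifying a common limit through a conserved function is classical in the iteration of means, where it is called the invariance principle [2, 8]. For networks, conservation of the consensus function appears in Wang, Shi and Xiao [10] for linear systems, and in Bauso, Giarré and Pesenti [1] for nonlinear ones. The closest work is [3], which builds on [1] and contains the only proof of the full characterization known to us. That proof has three parts: a time-shift argument for conservation (Lemma 6), an ε–δ argument by contradiction for the diagonal condition (Proposition 7), and a limit-set argument for sufficiency. Convergence under time-varying weights is studied in [7, 9] and applied to nonlinear protocols in [6]. Lu and Tang [5] obtain convergence rates from convexity.

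*Statement of contributions.* We prove [3, Theorem 8] at full strength (cf. Theorem 1). The simplification is that the second part of the original proof can be removed. The limit that proves sufficiency also proves necessity, once it is taken before the diagonal condition is assumed. The time shift and the use of limit points are not new, and we take them from [1, 3]. The original proof is already elementary, so the gain is one of length and structure.

We also revisit the smooth designs of [3] over finite collections of weakly connected, weight-balanced digraphs, without nonsmooth analysis. For continuous, nonvanishing distributing factors, a solution reaches consensus exactly when it has no limit point on the boundary of the domain (cf. Proposition 4). Example 5 shows that [3, Proposition 10] needs this restriction. For weighted power means, the argument of [5] improves the rate bound of [3] by a factor of n, the number of agents (cf. Proposition 6). None of these complements is used in the proof of Theorem 1. We do not consider the finite-time max and min algorithms of [3].

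*Organization.* Sections 2 and 3 fix the setting. Section 4 proves the characterization, Section 5 treats the designs, and Section 6 concludes.

*Notation.* We write $P=(p_1,\dots,p_n)$, $\mathbf 1=(1,\dots,1)$ and $\operatorname{diag}(\mathbb R^n)=\{p\mathbf 1 \mid p\in\mathbb R\}$. The norm is Euclidean. The set $\mathcal V\subset\mathbb R^n$ is open and connected, with boundary $\partial\mathcal V$. A continuous $\chi:\mathcal V\to\mathbb R$ has range $\operatorname{Im}(\chi)$. As in [3], $\chi_e(Q)=\lim_{\mathcal V\ni P\to Q}\chi(P)$ is its extension by continuity, which we need only at diagonal points of $\overline{\mathcal V}$. A *limit point* of a curve $P$ is a point $\lim_k P(t_k)$ with $t_k\to+\infty$.

## 2 Preliminary developments

### 2.1 Trajectories

Let $u:\mathcal V\to\mathbb R^n$ be measurable and essentially locally bounded. A *trajectory* is a maximal Filippov solution of

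$$\dot P=u(P).\tag{1}$$

The domain $\mathcal V$ is *strongly invariant* if every trajectory is defined, and lies in $\mathcal V$, for all $t\ge0$. We use two standard facts [4]. At least one trajectory starts at each point of $\mathcal V$. Also, since (1) is autonomous, each tail $t\mapsto P(s+t)$ of a trajectory is a trajectory.

### 2.2 Weighted digraphs

This material is needed only in Section 5. A weighted digraph on $\{1,\dots,n\}$ is given by weights $a_{ij}\geq0$, and $(i,j)$ is an edge when $a_{ij}>0$. Its Laplacian $L$ acts by $(LP)_i=\sum_j a_{ij}(p_i-p_j)$. The digraph is *weakly connected* if it is connected when directions are ignored, and *weight-balanced* if $\mathbf 1^TL=0$. When both properties hold and $n\ge2$,

$$P^TLP=\tfrac12\sum_{i,j}a_{ij}(p_i-p_j)^2\ \ge\ \lambda_2\,\|P-\bar p\mathbf 1\|^2 .\tag{2}$$

Here $\bar p$ is the arithmetic mean of $P$, and $\lambda_2$ is the least positive eigenvalue of $(L+L^T)/2$.

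## 3 Problem statement

The algorithm $u$ *achieves χ-consensus* if $\mathcal V$ is strongly invariant and every trajectory satisfies

$$P(t)\longrightarrow\chi(P(0))\,\mathbf 1,\qquad t\to+\infty.$$

The problem is to decide which algorithms have this property.

## 4 Necessary and sufficient conditions for χ-consensus

The following is [3, Theorem 8], with its hypotheses written pointwise.

**Theorem 1 (Characterization of χ-consensus)** *Let $\chi:\mathcal V\to\mathbb R$ be a continuous function such that*

*(H1) $p\mathbf 1\in\mathcal V$ if and only if $p\in\operatorname{Im}(\chi)$;*

*(H2) $\chi_e(p\mathbf 1)\notin\operatorname{Im}(\chi)$ whenever $p\mathbf 1\in\partial\mathcal V$.*

*Let $u$ be as in Section 2.1, with bounded trajectories and with $\mathcal V$ strongly invariant. Then $u$ achieves χ-consensus if and only if*

*(i) the distance from each trajectory to $\operatorname{diag}(\mathbb R^n)$ tends to zero,*

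*(ii) each trajectory conserves χ, and*

*(iii) $\chi(p\mathbf 1)=p$ for all $p\in\operatorname{Im}(\chi)$.*

**PROOF.** Consensus implies (i). It also implies (ii), because applying it to the tails of a trajectory gives $\chi(P(s))\mathbf 1=\lim_{t\to\infty}P(t)$ for every $s$. We may therefore assume (i) and (ii) in both directions.

Let $P$ be a trajectory and let $c=\chi(P(0))$. Every limit point of $P$ has the form $p\mathbf 1\in\overline{\mathcal V}$ by (i), and satisfies $\chi_e(p\mathbf 1)=c$ by (ii). By (H2) it lies in $\mathcal V$, so by (H1)

$$\chi(p\mathbf 1)=c,\qquad\text{with } p\in\operatorname{Im}(\chi).\tag{3}$$

If (iii) holds, then (3) reads $p=c$. The bounded curve $P$ thus has no limit point other than $c\mathbf 1$, and so converges to it. If consensus holds, then $c\mathbf 1$ is a limit point and (3) reads $\chi(c\mathbf 1)=c$. This is (iii), since $P(0)\in\mathcal V$ is arbitrary. •

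**Remark 2 (Other dynamics)** Equation (1) enters only through the two facts in Section 2.1. Hence the theorem and its proof hold for any family of bounded curves or sequences in $\mathcal V$ that is closed under taking tails and has a member starting at each point. This includes discrete-time algorithms $P(k+1)=T(P(k))$ with bounded orbits, with no continuity required of $T:\mathcal V\to\mathcal V$. •

## 5 Distributed algorithms for χ-consensus

In this section, $n\ge2$ and Γ is a finite collection of weakly connected, weight-balanced digraphs. The topology switches measurably within Γ, with weights $a_{ij}(t)$ and Laplacian $L(t)$. A fixed topology is a special case. Solutions are locally absolutely continuous and satisfy their equations almost everywhere.

We start with a known fact about averaging, see [7, 9], and include a proof.

**Lemma 3 (Averaging with positive gains)** *Let $P$ solve $\dot p_i=g_i(t)\sum_j a_{ij}(t)(p_j-p_i)$ on $[0,T)$, where the $g_i$ are continuous and positive. Then $\max P(t)$ is nonincreasing and $\min P(t)$ is nondecreasing. If $T=\infty$ and the $g_i$ take values in a compact subset of $\mathbb R_{>0}$, then $P$ converges exponentially to a diagonal point.*

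**PROOF.** On a compact interval starting at $s$, choose $\kappa\ge g_i\sum_ja_{ij}$ for all $i$. Set $y_i(t)=e^{\kappa(t-s)}(\max P(s)-p_i(t))$, so that

$$\dot y_i=\Big(\kappa-g_i\sum_ja_{ij}\Big)y_i+g_i\sum_ja_{ij}y_j .\tag{4}$$

The coefficients and initial values are nonnegative. By Picard iteration, each $y_i$ is nonnegative, and hence nondecreasing. Applying this to $P$ and $-P$ proves the first claim.

For the second claim, one κ serves for all times. Let $S$ be a nonempty proper set of vertices. By balance, the total weights entering and leaving $S$ are equal, and by weak connectivity they are positive. So there is $\beta\in(0,1)$ with $\sum_{i\notin S,\,j\in S}g_ia_{ij}\ge n\beta$ for all such $S$ and all times.

Suppose $y_j(t)\ge\theta\geq 0$ for $j\in S$. Summing (4) over $i\notin S$ and integrating gives $\sum_{i\notin S}y_i(t+1)\ge n\beta\theta$. Thus at least $|S|+1$ components of $y(t+1)$ are at least $\beta\theta$. One component of $y(s)$ equals $\Delta(s)=\max P(s)-\min P(s)$, so all components of $y(s+n-1)$ are at least $\beta^{n-1}\Delta(s)$. It follows that

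$$\Delta(s+n-1)\le\big(1-(\beta e^{-\kappa})^{n-1}\big)\Delta(s).$$

The nested intervals $[\min P(t),\max P(t)]$ therefore shrink exponentially to a point. •

The algorithms of [3, Proposition 10 and Corollaries 11 and 12] have the form

$$\dot p_i=\Big|f\,\frac{\partial\chi}{\partial p_i}\Big|^{-1}\sum_j a_{ij}(t)(p_j-p_i).\tag{5}$$

They are distributed when agent $i$ can evaluate $f\,\partial\chi/\partial p_i$ from its own state and those of its out-neighbors.

**Proposition 4 (Convergence of the design)** *Let χ be continuously differentiable, with positive partial derivatives, and satisfy (H1) and (iii). Let $f:\mathcal V\to\mathbb R$ be continuous and nowhere zero. A solution $P:[0,\infty)\to\mathcal V$ of (5) converges to $\chi(P(0))\mathbf 1$ if and only if it has no limit point on $\partial\mathcal V$, and the convergence is then exponential. If $\mathcal V=I^n$ for an open interval $I$, every maximal solution is defined on $[0,\infty)$ and converges in this way.*

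**PROOF.** The condition is necessary because $\chi(P(0))\mathbf 1\in\mathcal V$ by (H1). Suppose that it holds. By Lemma 3, $P$ is bounded, so it stays in a compact subset of $\mathcal V$. The gains in (5) then stay in a compact subset of $\mathbb R_{>0}$, and Lemma 3 gives exponential convergence to some $p\mathbf 1\in\mathcal V$. Since

$$\tfrac{d}{dt}\chi(P)=-|f|^{-1}\mathbf 1^TLP=0,$$

we get $p=\chi(p\mathbf 1)=\chi(P(0))$. If $\mathcal V=I^n$, Lemma 3 confines each solution to the compact cube $[\min P(0),\max P(0)]^n\subset\mathcal V$, which proves the last claim. •

In [3, Proposition 10], consensus for (5) with $f=1$ and a fixed digraph is asserted under strong invariance of $\mathcal V$, with no condition on limit points. For general domains this is not enough.

**Example 5 (Stalling at the boundary)** Take $n=2$, $a_{12}=a_{21}=1$, $f=1$ and $\mathcal V=\mathbb R^2\setminus\{Q\}$, where $Q=(1,-1)$. Write $P=(x+y,x-y)$ and set

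$$z=y-1,\qquad\rho=(x^2+z^4)^{1/4},\qquad F(x,y)=x+x/\rho.$$

On $\mathcal V$,

$$F_x=1+\frac{z^4+x^2/2}{\rho^5}>1\ge\frac{|xz^3|}{\rho^5}=|F_y|.$$

The map $\psi=F(\cdot,0)$ is an increasing diffeomorphism of $\mathbb R$ with $\psi(0)=0$ and $\psi'(0)=2$. Let $\chi=\psi^{-1}\circ F$. This function is smooth, and its partial derivatives $(F_x\pm F_y)/(2\psi'(\chi))$ are positive. It satisfies (H1), (H2) and (iii), and vanishes exactly where $x=0$. Since $|x/\rho|\le\rho$, it extends continuously by $\chi_e(Q)=0$.

Solutions of (5) are bounded and conserve χ, so those with $x(0)\ne0$ stay away from $Q$. The others remain on $x=0$, where

$$\dot y=-\frac{8y\,|y-1|}{1+|y-1|}.$$

This equation is locally Lipschitz, so its equilibrium $y=1$ is not reached in finite time. Thus $\mathcal V$ is strongly invariant, and all hypotheses of [3, Proposition 10] hold. However, the solution starting at $(2,-2)$ is $(1+e^{-8t})Q$, which does not approach the diagonal. •

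### 5.1 Weighted power mean consensus

Fix $r\in\mathbb R$ and positive weights $w_i$ with sum one. Let $\varphi(s)=s^r/r$ if $r\neq 0$, and $\varphi(s)=\ln s$ if $r=0$. The weighted power mean on $\mathbb R^n_{>0}$ is $\chi_{w,r}(P)=\varphi^{-1}(\sum_iw_i\varphi(p_i))$. With $f=\chi_{w,r}^{r-1}$, equation (5) becomes

$$w_i\,\varphi'(p_i)\,\dot p_i=-(L(t)P)_i.\tag{6}$$

The next proof adapts that of Lu and Tang [5, Theorem 2], who treat fixed undirected graphs.

**Proposition 6 (Rate of convergence)** *Let $P$ be the maximal solution of (6) from $P(0)\in\mathbb R^n_{>0}$, and let $c=\chi_{w,r}(P(0))$. Let $m$ and $M$ be the minimum and maximum of $s^{r-1}$ on $J=[\min P(0),\max P(0)]$, and let λ be the least value of $\lambda_2$ over Γ. Then, for all $t\ge0$,*

$$\|P(t)-c\mathbf 1\|\le\sqrt{\frac{M\max_i w_i}{m\min_i w_i}}\;\|P(0)-c\mathbf 1\|\,e^{-\gamma t},\qquad\gamma=\frac{\lambda}{M\max_iw_i}.$$

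**PROOF.** By Lemma 3, $P$ stays in $J^n$, and so exists for all $t\ge0$. Summing (6) over $i$ shows that $\sum_iw_i\varphi(p_i(t))=\varphi(c)$. For $x\in J$, define

$$W(x,t)=\sum_iw_i\int_x^{p_i(t)}(s-x)\varphi'(s)\,ds .$$

Since $m\le\varphi'\le M$ on $J$,

$$\tfrac12m\,(\min_iw_i)\|P-x\mathbf 1\|^2\le W(x,t)\le\tfrac12M(\max_iw_i)\|P-x\mathbf 1\|^2.\tag{7}$$

Moreover, $\partial W/\partial x=\varphi(x)-\varphi(c)$, so $W(\cdot,t)$ is smallest at $c$. Using (6), (2) and (7),

$$\tfrac{d}{dt}W(c,t)=-(P-c\mathbf 1)^TLP\le-\lambda\|P-\bar p\mathbf 1\|^2\le-2\gamma W(\bar p,t)\le-2\gamma W(c,t).$$

Integrating and applying (7) with $x=c$ gives the claim. •

The bound in [3, Proposition 14 and Remark 16] is $\gamma/n$. The rate γ is exact for $r=1$, equal weights $w_i$ and a fixed undirected graph, where (6) is $\dot P=-nLP$.

## 6 Conclusions

Under its original hypotheses, the characterization of χ-consensus follows from a time shift and the identity (3), read in two directions. The same proof applies in discrete time. The smooth designs on weakly connected, weight-balanced digraphs also admit elementary proofs, provided that solutions do not accumulate on the boundary of the domain. This is automatic on cubes. It would be useful to have checkable conditions that guarantee it on other domains.

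## References

[1] D. Bauso, L. Giarré, and R. Pesenti. Non-linear protocols for optimal distributed consensus in networks of dynamic agents. *Systems & Control Letters*, 55(11):918–928, 2006.

[2] J. M. Borwein and P. B. Borwein. *Pi and the AGM*, Chapter 8. Wiley, 1987.

[3] J. Cortés. Distributed algorithms for reaching consensus on general functions. *Automatica*, 44(3):726–737, 2008. Result numbers refer to the author's manuscript.

[4] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[5] J. Lu and C. Y. Tang. Zero-gradient-sum algorithms for distributed convex optimization: the continuous-time case. arXiv:1104.5422, 2011.

[6] H. Mangesius, D. Xue, and S. Hirche. Consensus driven by the geometric mean. arXiv:1511.02604, 2015.

[7] S. Martin and A. Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. arXiv:1105.2755, 2011.

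[8] J. Matkowski and P. Pasteczka. Mean-type mappings and invariance principle. arXiv:2005.10623, 2020.

[9] L. Moreau. Stability of continuous-time distributed consensus algorithms. In *IEEE Conf. on Decision and Control*, 2004.

[10] L. Wang, H. Shi, and F. Xiao. Algebraic characterizations of consensus problems for networked dynamic systems. arXiv:math/0502339, 2005.
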